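\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Qn}{\mathbb Q_{n_q}}

\title{A short proof of asymptotic linearity for causally-interpretable meta-analysis of aggregate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published trial reports can be used to estimate the average treatment effect in a new population. Shi et al.\ (2026) do so by exponentially tilting a base sample toward each trial and fitting a conditional average treatment effect model by the generalized method of moments. Inference rests on their theorem that the resulting estimators are asymptotically linear. The existing proof expands the weighted subgroup means, the tilting parameters, and the stacked moments in turn, and then solves the first-order conditions. Here, we replace the three expansions by one. The influence function of the base sample, with its parameters left free, is an exact moment function for the estimator, and its mean derivative in the tilting parameters is zero. Those parameters therefore need only a rate, which a scalar inequality supplies, and Pythagoras' theorem completes the argument. The proof uses no first-order conditions, no sample Jacobians at estimated parameters, and no general theorem on extremum estimators. It gives the full result, for arbitrary relative sample sizes, under a subset of the original conditions.
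\end{abstract}

\section{INTRODUCTION}

Causally-interpretable meta-analysis combines randomized trials to estimate a treatment effect in a specified target population \citep{dahabreh2020,dahabreh2023}. \citet{shi2026} extended it to trials that release only overall effects, subgroup effects, and covariate summaries. Their estimator has three stages. A base sample is exponentially tilted to match each trial's summaries. A parametric conditional average treatment effect (CATE) function is then fitted to the reported effects by the generalized method of moments (GMM; \citealp{hansen1982}). Finally, the fitted function is averaged over a target sample.

The main theorem of that paper, its Proposition 2, states that the estimators are asymptotically linear and gives their influence functions. Its proof follows the standard theory of two-step estimation \citep{newey1994}. After establishing consistency of each stage, it expands the self-normalized subgroup means, expands and inverts the tilting equations, and inserts both results into an expansion of the GMM moments. It then passes to the limit in the first-order conditions, which requires uniform convergence of sample Jacobians.

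Here, we prove the same theorem with a single expansion for the CATE parameters. We multiply each moment by its random denominator, which only changes the GMM weight. We then subtract a fixed multiple of the tilting equations, which changes nothing because they hold exactly. The resulting moment function equals the influence function of the base sample at the truth and is insensitive to the tilting parameters to first order. The tools are classical: orthogonalization \citep{neyman1959}, the residual form of calibration estimators \citep{deville1992}, a variant of the multiplier bound of \citet{owen1990}, and the least-squares comparison of \citet{pakes1989}. The theorem is due to \citet{shi2026}; our contribution is the simpler argument.

\section{METHODS}

\subsection{Setup}

We keep the assumption labels and most of the notation of \citet{shi2026}. Index the trials by $S=s\in\{1,\ldots,M\}$ and the target population by $S=0$. Source $s$ contributes $n_s$ independent observations $O$ with law $P_s$, which include baseline covariates $X$. With potential outcomes $Y(1)$ and $Y(0)$, the estimand is $\psi_0=\E[Y(1)-Y(0)\mid S=0]$.

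\medskip
\textit{A1. Common CATE}: One function $g_0$ satisfies $\E[Y(1)-Y(0)\mid X,S=s]=g_0(X)$, $P_s$-almost surely, for $s=0,\ldots,M$.

\textit{A2. Overlap}: The covariate support of the target lies in the union of those of the trials.
\medskip

Trial $s$ reports on $J_s$ subgroups, whose indicators $I_{s,j}(X)$ have probabilities $p_{s,j}>0$ under $P_s$. The overall effect corresponds to the indicator $1$. The trial supplies estimates $\hat\tau_s$ and $\hat\mu_s$ of
\[
\tau_{s,0}=\bigl(\E[Y(1)-Y(0)\mid I_{s,j}(X)=1,S=s]\bigr)_{j=1}^{J_s},
\qquad \mu_{s,0}=\E_{P_s}[h_s(X)],
\]
where $h_s$ is a fixed vector of $R_s$ functions. A superscript $+$ on $h_s$, $\mu_{s,0}$, or $\hat\mu_s$ prepends the coordinate $1$. Dropping the trial index denotes stacking, so $\tau_0=(\tau_{s,j,0})_{s,j}$ has length $J=\sum_sJ_s$.

\medskip
\textit{C1. Asymptotically linear reports}: For each trial there are mean-zero, square-integrable functions $\phi_s^\tau$ and $\phi_s^{\mu+}$ with
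\[
\hat\tau_s-\tau_{s,0}=\mathbb P_{n_s}[\phi_s^\tau]+o_p(n_s^{-1/2}),\qquad
\hat\mu_s^+-\mu_{s,0}^+=\mathbb P_{n_s}[\phi_s^{\mu+}]+o_p(n_s^{-1/2}),
\]
where $\mathbb P_{n_s}$ is the sample average in source $s$.

\subsection{Identification}

The trials are linked through a base covariate law $Q$.

\medskip
\textit{A3. Domination}: The covariate law of each trial has a density $dP_s/dQ\in L^2(Q)$.
\medskip

Let $w_s(\eta_s)=\exp(\eta_s^\top h_s^+)$, and let $\eta_{s,0}$ solve the population matching equation $\E_Q[w_s(\eta_s)h_s^+]=\mu_{s,0}^+$. Abbreviate $w_s=w_s(\eta_{s,0})$ and $c_{s,j}=\E_Q[w_sI_{s,j}]$. The true and working representers of the subgroup means are
\[
\alpha_{s,j,0}=\frac{I_{s,j}}{p_{s,j}}\frac{dP_s}{dQ},\qquad
\alpha_{s,j}=\frac{w_sI_{s,j}}{c_{s,j}},
\]
which we stack into $\alpha_0$ and $\alpha$. The CATE model consists of functions $g(\theta)=g(\cdot\,;\theta)\in L^2(Q)$ with $\theta\in\Theta\subset\mathbb R^d$. Put $m(\theta)=\E_Q[\alpha\,g(\theta)]$.

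\medskip
\textit{A4. Correct model}: $g_0=g(\theta_0)$ for some $\theta_0\in\Theta$.

\textit{A5. Distinguishable parameters}: $\E_Q[\alpha_0\{g(\theta)-g(\theta_0)\}]\ne0$ whenever $\theta\ne\theta_0$.

\textit{A6. Moment invariance}: $m(\theta)=\E_Q[\alpha_0\,g(\theta)]$ for all $\theta\in\Theta$.

\begin{Proposition}[Identification; \citealp{shi2026}, Proposition 1]
\label{prop:id}
If A1 and A3--A6 hold, then $m(\theta)=\tau_0$ exactly when $\theta=\theta_0$.
\end{Proposition}

\textit{C2. Rank}: The point $\theta_0$ is interior to $\Theta$, the map $m$ is continuously differentiable near it, and its Jacobian $J_\theta^m=\E_Q[\alpha\,\partial_\theta g(\theta_0)]\in\mathbb R^{J\times d}$ has rank $d$.
\medskip

\citet{shi2026} collect their remaining regularity conditions in a condition C3. We need only part of it, which Appendix \ref{app:linearity} states as C3r.

\subsection{Estimation}

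Let $\Qn$ be the average over $n_q$ independent draws from $Q$. The fitted weights $\hat w_s=w_s(\hat\eta_s)$ solve
\begin{equation}
\Qn[\hat w_sh_s^+]=\hat\mu_s^+.
\label{eq:matching}
\end{equation}
Write $\|v\|_W^2=v^\top Wv$. Given symmetric positive-definite matrices $\hat W\to_pW$, with $W$ also positive definite, the estimators are
\[
\hat m_{s,j}(\theta)=\frac{\Qn[\hat w_sI_{s,j}\,g(\theta)]}{\Qn[\hat w_sI_{s,j}]},\qquad
\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat m(\theta)-\hat\tau\|_{\hat W}^2,\qquad
\hat\psi=\mathbb P_{n_0}[g(\hat\theta)].
\]

The result involves the following matrices and functions. Put
\[
\phi_q^m=\bigl(\alpha_{s,j}\{g(\theta_0)-\tau_{s,j,0}\}\bigr)_{s,j},\qquad
\tilde\phi_s^{\mu+}=w_sh_s^+-\mu_{s,0}^+,\qquad
H_s=\E_Q[w_sh_s^+h_s^{+\top}].
\]
Let $J_{\eta_s}^m\in\mathbb R^{J\times(R_s+1)}$ have row $(s,j)$ equal to $\E_Q[(\phi_q^m)_{s,j}\,h_s^{+\top}]$ and zero rows for all other trials. Let $E_s\in\mathbb R^{J\times J_s}$ embed the coordinates of trial $s$ in $\mathbb R^J$, and set
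\[
J_{\tau_s}^m=-E_s,\qquad
J_{\mu_s}^m=J_{\eta_s}^mH_s^{-1},\qquad
J_m^\theta=-\{(J_\theta^m)^\top WJ_\theta^m\}^{-1}(J_\theta^m)^\top W,\qquad
J_\theta^\psi=\E_{P_0}[\partial_\theta g(\theta_0)].
\]
The contributions of the base sample and of trial $s$ are
\[
\xi_q=\phi_q^m-\sum_{s=1}^MJ_{\mu_s}^m\tilde\phi_s^{\mu+},\qquad
\xi_s=J_{\tau_s}^m\phi_s^\tau+J_{\mu_s}^m\phi_s^{\mu+}.
\]
All sample sizes tend to infinity, at arbitrary relative rates, and $r_n=n_q^{-1/2}+\sum_{s=1}^Mn_s^{-1/2}$.

\begin{Proposition}[Asymptotic linearity; \citealp{shi2026}, Proposition 2]
\label{prop:linearity}
If A1--A6, C1, C2, and C3r hold, then
\begin{align}
\hat\theta-\theta_0&=J_m^\theta\Bigl\{\Qn[\xi_q]+\sum_{s=1}^M\mathbb P_{n_s}[\xi_s]\Bigr\}+o_p(r_n),
\label{eq:theta}\\
\hat\psi-\psi_0&=\mathbb P_{n_0}[g(\theta_0)-\psi_0]+J_\theta^\psi(\hat\theta-\theta_0)+o_p(r_n).
\label{eq:psi}
\end{align}
\end{Proposition}

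The original statement has the remainder $o_p(n_0^{-1/2}+r_n)$ in \eqref{eq:psi}, so it follows from this one. The proof, in Appendix \ref{app:linearity}, starts from the formula for $\xi_q$. If the true parameters in that formula are replaced by their estimates, with the constants $c_{s,j}$ and $J_{\mu_s}^m$ held fixed, its sample average is exactly $\hat m(\hat\theta)-\hat\tau$ up to a diagonal factor. Linearizing this one function produces every term of \eqref{eq:theta}.

\begin{Corollary}[Asymptotic normality; \citealp{shi2026}, Corollary 1]
\label{cor:normality}
Suppose also that the samples are mutually independent and that, with $n=\sum_{s=0}^Mn_s$, we have $n/n_s\to\pi_s\in(0,\infty)$ for $s=0,\ldots,M$ and $n/n_q\to\pi_q\in[0,\infty)$. Then $\sqrt n(\hat\theta-\theta_0)$ and $\sqrt n(\hat\psi-\psi_0)$ have centered normal limits with variances
\begin{align*}
V_\theta&=J_m^\theta\Bigl\{\pi_q\E_Q[\xi_q\xi_q^\top]+\sum_{s=1}^M\pi_s\E_{P_s}[\xi_s\xi_s^\top]\Bigr\}(J_m^\theta)^\top,\\
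V_\psi&=\pi_0\mathrm{Var}_{P_0}(g(\theta_0))+J_\theta^\psi V_\theta(J_\theta^\psi)^\top.
\end{align*}
\end{Corollary}

\section{DISCUSSION}

The new proof omits three parts of the original argument. The subgroup ratios are not expanded, because their denominators act as a change of GMM weight and need only converge. The tilting parameters need neither a separate consistency proof nor a linear representation, because one inequality bounds their error. The first-order conditions are not used, because comparing the criterion at two points gives the rate and the representation of $\hat\theta$ together. The assumptions that supported these steps are no longer needed. In particular, we do not confine $\hat\eta$ to a compact set, and we assume no uniform law of large numbers for the matching equations, the derivatives, or the target averages.

The other route to the theorem that we know of stacks the estimating equations of all stages \citep[see][Section 6]{newey1984,newey1994}. That route still needs joint consistency, first-order conditions, and convergence of sample Jacobians, followed by a partitioned inverse to extract the influence function. \citet{wang2021} applies this theory to matching-adjusted indirect comparisons, and \citet[Lemma 2]{roma2026} give a related expansion for tilted means with estimated summaries. Their influence functions contain the same kind of regression residual as $\xi_q$, a form familiar from \citet{deville1992}. Using such a residual as the moment function is Neyman orthogonalization \citep{neyman1959,chernozhukov2018}. Our tilting bound adapts the argument of \citet{owen1990} for the empirical likelihood multiplier, keeping the covariate norm inside the average where he bounds it by a sample maximum. Our comparison step is that of \citet[Theorem 3.3]{pakes1989}, without their preliminary proof of the rate.

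A limitation of the argument is that it needs $m(\theta_0)=\tau_0$, as Proposition \ref{prop:linearity} does. Under misspecification, changes in the GMM weight matter to first order, and the denominators cannot be treated as they are here. \citet{shi2026} give a separate expansion for misspecified linear CATE models, which we do not revisit.

In conclusion, the asymptotic linearity of the aggregate-data estimator follows from one scalar inequality, one exact identity, and a least-squares comparison. The estimator and its variance formulas are unchanged.

\begin{appendices}
\section{METHODS}

\subsection{Proof of CATE identification}

\begin{proof}[Proof of Proposition \ref{prop:id}]
We include the original argument for completeness. By A1, A3, and A4, $\tau_0=\E_Q[\alpha_0\,g(\theta_0)]$. Hence A6 gives $m(\theta)-\tau_0=\E_Q[\alpha_0\{g(\theta)-g(\theta_0)\}]$, which by A5 vanishes exactly at $\theta_0$.
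\end{proof}

\subsection{Proof of asymptotic linearity}
\label{app:linearity}

\textit{C3r. Reduced regularity conditions.}
\begin{enumerate}
\item[(a)] All dimensions are fixed, each $\eta_{s,0}$ is finite, each $H_s$ is nonsingular, and each $c_{s,j}$ is positive. The estimators $\hat\eta$ and $\hat\theta$ exist with probability tending to one.
\item[(b)] The functions $\phi_q^m$ and $\tilde\phi_s^{\mu+}$ are square-integrable under $Q$, and $g(\theta_0)$ is square-integrable under $P_0$.
\item[(c)] The criterion $\|m(\theta)-\tau_0\|_W^2$ has a separated global minimizer: its infimum outside any neighborhood of that point exceeds its minimum.
\item[(d)] Let $\mathcal G=\{1\}\cup\{g(\theta):\theta\in\Theta\}$. The functions $w_s(\eta_s)I_{s,j}f$, with $f\in\mathcal G$ and $\eta_s$ near $\eta_{s,0}$, obey a uniform law of large numbers under $Q$ and have a $Q$-integrable envelope $L$.
\item[(e)] Near $(\theta_0,\eta_0)$, the functions $w_s(\eta_s)h_s^+$, $w_s(\eta_s)I_{s,j}$, and $w_s(\eta_s)I_{s,j}g(\theta)$ are differentiable in the parameters, and their derivatives have a $Q$-integrable envelope. The same holds for $g(\theta)$ under $P_0$.
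\end{enumerate}

Each item is taken from condition C3 of \citet{shi2026}. That condition imposes uniform laws and local envelopes on the sample moment functions and their derivatives collectively; items (d) and (e) name the ones we use. Because C3 takes $\Theta$ compact, its local envelopes combine into the single envelope in (d).

Throughout, $o_p(a)$ means $a\cdot o_p(1)$ even when $a$ is random, and we discard events whose probability tends to zero. We first record a standard fact about smooth averages \citep[compare][Lemma 4.3]{newey1994}.

\begin{Lemma}[Linearization]
\label{lem:lin}
Let $\mathbb P_k$ be the average over $k$ independent draws from $P$. Suppose that $f(x;z)$ is differentiable in $z$ on a ball around $z_0$, with $\|\partial_zf(x;z)\|\le\Lambda(x)$ there and $\E_P\Lambda<\infty$. Then, for any random $z_k\to_pz_0$,
\[
\mathbb P_k[f(z_k)]=\mathbb P_k[f(z_0)]+\E_P[\partial_zf(z_0)](z_k-z_0)+o_p(\|z_k-z_0\|).
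\]
\end{Lemma}

\begin{proof}
For small $t>0$, let
\[
\rho_t=\sup_{0<\|z-z_0\|\le t}\frac{\|f(z)-f(z_0)-\partial_zf(z_0)(z-z_0)\|}{\|z-z_0\|}.
\]
Then $\rho_t\le2\Lambda$ and $\rho_t\to0$ pointwise as $t\to0$, so $\E_P\rho_t\to0$. Choose constants $t_k\to0$ such that $\|z_k-z_0\|\le t_k$ with probability tending to one. The remainder is at most $\|z_k-z_0\|$ times
$\mathbb P_k[\rho_{t_k}]+\|(\mathbb P_k-\E_P)[\partial_zf(z_0)]\|$.
These two terms are $o_p(1)$ by Markov's inequality and the law of large numbers, respectively.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linearity}]
Write $G=J_\theta^m$ and $\Delta=\Qn[\xi_q]+\sum_s\mathbb P_{n_s}[\xi_s]$. The functions $\phi_q^m$ and $\tilde\phi_s^{\mu+}$ have mean zero, by Proposition \ref{prop:id} and the definition of $\eta_{s,0}$. By C1, C3r(b), and Chebyshev's inequality, $\Delta$, $\Qn[\tilde\phi_s^{\mu+}]$, $\hat\tau-\tau_0$, and $\hat\mu^+-\mu_0^+$ are therefore $O_p(r_n)$.

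\medskip\noindent
\textbf{Tilting bound.}
Fix $s$, and put $h=h_s^+$, $\delta=\hat\eta_s-\eta_{s,0}$, and $u=\delta^\top h$, so that $\hat w_s=w_se^u$. By \eqref{eq:matching},
\[
\varepsilon:=\Qn[w_s(e^u-1)h]=\hat\mu_s^+-\mu_{s,0}^+-\Qn[\tilde\phi_s^{\mu+}]=O_p(r_n).
\]
For every real $u$ we have $|e^u-1|\ge1-e^{-|u|}\ge|u|/(1+|u|)$. Also $1+|u|\le(1+\|\delta\|)\|h\|$, because $\|h\|\ge1$. Hence
\[
\|\delta\|\,\|\varepsilon\|\ge\delta^\top\varepsilon=\Qn[w_su(e^u-1)]
\ge\frac{\delta^\top\Qn\bigl[w_shh^\top/\|h\|\bigr]\,\delta}{1+\|\delta\|}.
\]
The matrix on the right does not involve $\hat\eta_s$. It converges to its mean, which has the same null space as $H_s$ and is thus positive definite. It follows that $\|\delta\|/(1+\|\delta\|)=O_p(r_n)$. Since $r_n\to0$,
\begin{equation}
\hat\eta-\eta_0=O_p(r_n).
\label{eq:rate}
\end{equation}

\medskip\noindent
\textbf{Consistency.}
For $f\in\mathcal G$ and $\eta_s$ near $\eta_{s,0}$, the inequality $|e^a-e^b|\le\max(e^a,e^b)\min(1,|a-b|)$ gives
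\[
|\{w_s(\eta_s)-w_s\}I_{s,j}f|\le L\min(1,\|\eta_s-\eta_{s,0}\|\,\|h_s^+\|).
\]
The mean of the right side tends to zero as $\eta_s\to\eta_{s,0}$, by dominated convergence. So C3r(d) and \eqref{eq:rate} give $\Qn[\hat w_sI_{s,j}f]\to_p\E_Q[w_sI_{s,j}f]$ uniformly in $f\in\mathcal G$, with limits bounded by $\E_QL$. Consequently $\hat m\to_pm$ uniformly on $\Theta$, and
\[
\hat D:=\operatorname{diag}\bigl(\Qn[\hat w_sI_{s,j}]/c_{s,j}\bigr)\to_p\mathrm{Id}.
\]
Minimality gives $\|\hat m(\hat\theta)-\hat\tau\|_{\hat W}\le\|\hat m(\theta_0)-\hat\tau\|_{\hat W}=o_p(1)$, so $m(\hat\theta)\to_p\tau_0$. By Proposition \ref{prop:id} and C3r(c), $\hat\theta\to_p\theta_0$.

\medskip\noindent
\textbf{Moment function.}
For $z=(\theta,\tau,\mu^+,\eta)$, with true value $z_0$, define
\[
F(z)=\Bigl(\frac{w_s(\eta_s)I_{s,j}\{g(\theta)-\tau_{s,j}\}}{c_{s,j}}\Bigr)_{s,j}
-\sum_{s=1}^MJ_{\mu_s}^m\{w_s(\eta_s)h_s^+-\mu_s^+\}.
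\]
Then $F(z_0)=\xi_q$. The $Q$-means of the derivatives of $F$ at $z_0$ with respect to $\theta$, $\tau_s$, $\mu_s^+$, and $\eta_s$ are, in that order,
\[
G,\qquad J_{\tau_s}^m,\qquad J_{\mu_s}^m,\qquad J_{\eta_s}^m-J_{\mu_s}^mH_s=0.
\]
By \eqref{eq:matching}, the sum in $F$ has sample average zero at $(\hat\mu^+,\hat\eta)$. For every $\theta$ we thus have the exact identity
\[
\hat D\{\hat m(\theta)-\hat\tau\}=\Qn[F(\theta,\hat\tau,\hat\mu^+,\hat\eta)].
\]
Lemma \ref{lem:lin} applies to $F$ by C3r(d) and (e). Together with C1 and \eqref{eq:rate}, it shows that, for any random $\tilde\theta\to_p\theta_0$, the right side at $\tilde\theta$ equals $\Delta+G(\tilde\theta-\theta_0)+o_p(r_n+\|\tilde\theta-\theta_0\|)$. Because $\Delta=O_p(r_n)$ and $\hat D^{-1}\hat W\hat D^{-1}\to_pW$,
\begin{equation}
\|\hat m(\tilde\theta)-\hat\tau\|_{\hat W}^2
=\|\Delta+G(\tilde\theta-\theta_0)\|_W^2+o_p(r_n^2+\|\tilde\theta-\theta_0\|^2).
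\label{eq:criterion}
\end{equation}

\medskip\noindent
\textbf{Least-squares comparison.}
Let $\theta^*=\theta_0+J_m^\theta\Delta$. Then $\theta^*-\theta_0=O_p(r_n)$, so $\theta^*\in\Theta$ by C2. The definition of $J_m^\theta$ makes $\Delta+G(\theta^*-\theta_0)$ orthogonal to the columns of $G$ in the inner product given by $W$. Apply \eqref{eq:criterion} at $\hat\theta$ and at $\theta^*$, and subtract. Minimality of $\hat\theta$ and Pythagoras' theorem give
\[
0\ge\|G(\hat\theta-\theta^*)\|_W^2+o_p(r_n^2+\|\hat\theta-\theta^*\|^2).
\]
The least eigenvalue $\lambda$ of $G^\top WG$ is positive by C2, and the display gives $\{\lambda-o_p(1)\}\|\hat\theta-\theta^*\|^2\le o_p(r_n^2)$. Hence $\hat\theta=\theta^*+o_p(r_n)$, which is \eqref{eq:theta}.

\medskip\noindent
\textbf{Target average.}
By A1, A2, and A4, $\psi_0=\E_{P_0}[g(\theta_0)]$. Since $\hat\theta-\theta_0=O_p(r_n)$, Lemma \ref{lem:lin} applied to $g$ under $P_0$ gives \eqref{eq:psi}.
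\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normality}]
The ratio conditions give $\sqrt n\,r_n=O(1)$, so the remainders in \eqref{eq:theta} and \eqref{eq:psi} are $o_p(n^{-1/2})$. The leading terms are fixed linear combinations of mutually independent averages of centered, square-integrable variables. The central limit theorem and Slutsky's lemma give the stated limits.
\end{proof}

\end{appendices}
\end{document}
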